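# Rectangular Partitioning with Unknown Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the computational problem behind relational models such as the Mondrian process and the rectangular tiling process: reorder the rows and columns of a matrix so that a few rectangles explain it. For a matrix with entries in $[0,1]$, let $\mathrm{opt}_k$ be the least mean squared error over all permutations and all partitionings with $k$ blocks. For fixed $\varepsilon,\delta>0$, we give a randomized algorithm that attains error $2\,\mathrm{opt}_k+\varepsilon$ with $O(k\log^2k)$ blocks, and another that attains $\mathrm{opt}_k+\varepsilon$ with $O(k^{1+\delta})$ blocks. Both take time linear in the size of the matrix and quasi-polynomial in $k$. We also prove two worst-case lower bounds. It is NP-hard to decide whether a binary $n\times n$ matrix can be reordered into $n^{1+\delta}$ constant blocks or needs more than $n^{2-\delta}$. Under the exponential time hypothesis, reaching a small constant error with polylogarithmically inflated $k$ requires time $n^{(\log n)^{1-o(1)}}$.

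## 1. Introduction

Pairwise relations, such as which animals have which features, are recorded as a matrix $(Y_{i,j})_{m\times n}$ whose rows and columns arrive in no meaningful order. Block models explain such a matrix by sorting it and cutting the sorted array into nearly homogeneous rectangles. The permitted partitionings fall into three classes (Muthukrishnan et al., 1999):

- *Regular grid*: Every cut crosses the whole array, as in the infinite relational model (Kemp et al., 2006).
- *Hierarchical*: Rectangles are cut in two recursively, as in the Mondrian process (MP) (Roy & Teh, 2009).
- *Arbitrary*: Any partition into rectangles is allowed, as in the rectangular tiling process (RTP) (Nakano et al., 2014).

The reason to leave the regular grid is parsimony, since a pattern with $k$ arbitrary blocks can need on the order of $k^2$ grid blocks. Nakano et al. (2014) obtained parsimonious fits with the RTP. They also found that their sampler was sensitive to its starting point, and named inference as a main direction for future work. This leaves a basic question: if a parsimonious explanation exists, can it be found?

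Earlier work answers this question when part of the difficulty is absent. If the orders are known, dynamic programming finds the best hierarchical partitioning (Donoho, 1997; Chatterjee & Goswami, 2021), and this costs at most a factor of two in the number of blocks (Berman et al., 2002). If the orders are unknown but the partitioning is a grid, rows and columns can be clustered separately at a constant-factor loss (Anagnostopoulos et al., 2012), and the statistical rates are known (Gao et al., 2016). If only runs within each row are counted, the problem is a traveling salesman problem (Johnson et al., 2004). For general rectangles, Gionis et al. (2004) use a spectral ordering heuristic, and Givoni et al. (2006) drop the requirement of a common order. We know of no earlier guarantee for our problem that improves on the $k^2$ blocks of a grid without a search exponential in $k$.

We prove three results for matrices with entries in $[0,1]$.

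- **With a fixed additive error, a nearly minimal explanation can be found** (Theorem 3.4). In time $mn\,2^{\mathrm{polylog}\,k}$, randomized algorithms reach error $2\,\mathrm{opt}_k+\varepsilon$ with $O(k\log^2k)$ blocks, or error $\mathrm{opt}_k+\varepsilon$ with $O(k^{1+\delta})$ blocks. Here $\varepsilon,\delta>0$ are any constants.
- **For exact fit, the grid is essentially unbeatable** (Theorem 4.2). Grouping equal rows and equal columns gives at most $k^2$ blocks. Unless P = NP, no polynomial-time algorithm guarantees $k^{2-\delta}$.
- **Quasi-polynomial time is necessary for the first algorithm** (Theorem 4.3). Under the randomized exponential time hypothesis, a sufficiently small constant error with $k\,\mathrm{polylog}\,k$ blocks requires time $n^{(\log n)^{1-o(1)}}$ on $n\times n$ matrices.

## 2. Preliminaries

**Notations:** For matrices, $\langle Z,Z'\rangle$ is the average of $Z_{i,j}Z'_{i,j}$, and $\|Z\|^2=\langle Z,Z\rangle$. A *$k$-tiling* consists of a row order, a column order, a partition of the ordered array into at most $k$ products of intervals (*blocks*), and a matrix $\theta$ with entries in $[0,1]$ that is constant on each block. It is *hierarchical* if its partition is, and *exact* for $Y$ if $\theta=Y$. We put
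$$\mathrm{opt}_k(Y)=\min\{\|Y-\theta\|^2:\theta\text{ is a }k\text{-tiling}\}.$$
Running times count arithmetic operations.

### 2.1. Guruswami–Lee theorem (used in Sec. 4.2)

**Sketch:** A nearly balanced coloring of a hypergraph does not help to find a proper 2-coloring.

**Theorem 2.1 (Guruswami & Lee, 2018, special case).** *Fix $q\ge2$. It is NP-hard to distinguish the following two cases for a $q^2$-uniform hypergraph.*

- *Yes: some coloring of the vertices with $q$ colors uses every color at least $q-1$ times in every edge.*
- *No: every coloring with two colors has a monochromatic edge.*

### 2.2. Dinur's theorem (used in Sec. 4.3)

**Sketch:** A constant gap can be introduced into satisfiability with nearly linear growth in size.

The exponential time hypothesis (ETH) implies that 3SAT with $M$ clauses cannot be decided in time $2^{o(M)}$ (Impagliazzo et al., 2001). The randomized ETH gives the same for bounded-error algorithms. We use the standard clause–variable form of the following theorem.

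**Theorem 2.2 (Dinur, 2007).** *There are constants $\Delta$ and $\eta_0>0$ such that a 3SAT formula with $M$ clauses can be converted in polynomial time into a system of $N\le M\,\mathrm{polylog}\,M$ constraints with these properties. Each constraint relates one left variable to one right variable. Each variable takes values in $\{0,\dots,7\}$ and occurs in between $1$ and $\Delta$ constraints. If the formula is satisfiable, so is the system. Otherwise every assignment violates at least $\eta_0N$ constraints.*

## 3. Finding permutations and partitionings

Our goal is to give each row and each column a short label such that the prediction for an entry depends only on its two labels. First, Sec. 3.1 replaces an optimal tiling by one built from two trees. Second, Sec. 3.2 shows that a few sampled rows and columns suffice to decide each cut. Finally, Sec. 3.3 searches for the labels. All proofs are in the supplementary material.

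### 3.1. Tiles of equal depth

**Strategy:** We encode each permutation by a tree, and require all blocks to have the same total depth in the two trees.

Fix $Y\in[0,1]^{m\times n}$, a number $0<\eta\le1/2$, and integers $D\ge2$ and $L$ such that
$$D^{L-2}\ge k/\eta^3.\tag{1}$$
Suppose that each row $i$ has an *address* $x(i)$, a word of $L$ digits in base $D$, with prefixes $x_r(i)$ of length $r$. Each column $j$ likewise has an address $y(j)$. A *node* is a word of length at most $L$. It holds the rows (or columns) whose addresses begin with it.

A *cell* is a pair $(u,v)$ of a row node and a column node. It holds the corresponding entries, possibly none. We identify it with the rectangle in $[0,1)^2$ whose coordinates have expansions beginning with $u$ and $v$. Its *depth* is $|u|+|v|$, and a *tile* is a cell of depth $L$. A matrix is *tiled on* a cell if that cell has a partition into tiles on each of which the matrix is constant.

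**Lemma 3.1.** *There are addresses and a matrix $F$, tiled on the whole square, such that $\|Y-F\|^2\le\mathrm{opt}_k(Y)+5\eta$. Every nonempty node holds at least a fraction $D^{-L}/2$ of the rows or columns.*

We fix these addresses for the analysis. The algorithm does not know them. We write $\mu(u,v)$ for the mean of $Y$ on a nonempty cell, and $E_{a,b}$ for the orthogonal projection that averages a matrix over the cells with $|u|=a$ and $|v|=b$.

### 3.2. Local splitting rules

**Strategy:** We name each node by a small sample, and decide how to split a cell from the names of its two nodes.

A *rule* consists of finite sets $\mathcal N,\mathcal N'$ of row and column *names*, together with functions $p_{r,s}$ (for $r+s<L$) and $g$ from $\mathcal N\times\mathcal N'$ to $[0,1]$. A row *label* is a sequence $\lambda=(\lambda_0,\dots,\lambda_L)$ of row names. A column label $\lambda'$ is defined likewise.

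Two labels determine a random walk from $(0,0)$. While $r+s<L$, it moves from $(r,s)$ to $(r+1,s)$ with probability $p_{r,s}(\lambda_r,\lambda'_s)$, and otherwise to $(r,s+1)$. We call these moves a *row split* and a *column split*. When $r+s=L$, it outputs $g(\lambda_r,\lambda'_s)$. Let $c_{i,j}(\lambda,\lambda')\in[0,1]$ be the expected squared difference between this output and $Y_{i,j}$. The *cost* of a labeling of all rows and columns is the average of $c_{i,j}$.

A *name tree* is a complete $D$-ary tree of depth $L$ with a name at every vertex. Names may repeat. Its labels are the sequences read along its root-to-leaf paths.

To construct rules, put
$$\gamma=\frac{\eta}{7L^2},\qquad t=\big\lceil\gamma^{-2}\ln(2400D^{2L})\big\rceil,\qquad P=400\,tD^{2L}.$$
Draw a *pool* of $P$ independent uniform rows, and a pool of $P$ independent uniform columns. In the analysis, each nonempty row node $u$ takes from the pool a list $S_u$ of $t$ of its own rows. Each nonempty column node takes a list $S'_v$. Let $\hat\mu(u,v)$ be the mean of $Y$ on $S_u\times S'_v$. Both rules below output $\hat\mu$ at the final tile, and treat columns in the same way as rows.

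**Rule A** (for $D=2$). The name of $u$ records $S_u$ and the lists $S_{x_a(i)}$ for all $i\in S_u$ and $0\le a\le L$. Consider a cell $C=(u,v)$ with $|u|=r$, $|v|=s$ and $r+s<L$. Tiles inside $C$ can resolve rows to depth $L-s$ and columns to depth $L-r$. A row split therefore gives up one level of column resolution, and conversely. The two losses are
$$\alpha=\|(E_{L-s,L-r}-E_{L-s,L-r-1})Y\|_C^2,\qquad
\beta=\|(E_{L-s,L-r}-E_{L-s-1,L-r})Y\|_C^2,$$
where $\|\cdot\|_C^2$ is the mean square on $C$. Define $\hat\alpha,\hat\beta$ by replacing each $\mu$ by $\hat\mu$ and averaging over $S_u\times S'_v$ instead of $C$. The rule makes a row split with probability $\hat\beta/(\hat\alpha+\hat\beta)$, or $1/2$ if both vanish. This randomization is in the spirit of Pitt's (1985) vertex cover algorithm.

**Rule B** (for any $D$). The name of $u$ records $S_u$ and, if $|u|<L$, the name of the child holding $i$ for each $i\in S_u$. Put $W=\mu^2$ on tiles. On cells of smaller depth, put
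$$W(u,v)=\max\Big\{\operatorname*{avg}_{i\in u}W(x_{r+1}(i),v),\ \operatorname*{avg}_{j\in v}W(u,y_{s+1}(j))\Big\}.\tag{2}$$
Define $\hat W$ by the same recursion, using $\hat\mu$ and averaging over $S_u$ and $S'_v$. The rule makes the split with the larger estimated term. This is the sparse sampling method of Kearns et al. (2002).

In both cases, $\mathcal N$ consists of *all* arrays of pool rows of the stated shape, padded to a common size, and similarly for $\mathcal N'$. The estimates make sense for all such arrays, so the algorithm can evaluate the rule without the addresses.

**Proposition 3.2.** *With probability at least $0.97$ over the pools, there is a labeling that uses one row name tree and one column name tree and has cost at most $\rho\,\mathrm{opt}_k(Y)+11\eta$. Here $\rho=2$ for Rule A and $\rho=1$ for Rule B.*

### 3.3. Final algorithm

**Strategy:** We enumerate the labels of a few random columns. Each guess reduces the search to a problem for the rows alone, followed by one for the columns alone.

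This enumeration is a standard device for dense constraint problems (Arora et al., 1999; Aaronson et al., 2014). Here we must also keep the labels within a few name trees. For that we use the recursive greedy method of Chekuri & Pál (2005). Put $B=\lceil(L+1)\ln(1/\eta)\rceil$.

**Lemma 3.3.** *Given costs $c_i(\lambda)\in[0,1]$, one can label the rows from $B$ name trees so that the average cost exceeds that of every labeling from one name tree by at most $\eta$. This takes $mB^{O(1)}(D|\mathcal N|)^{O(L)}$ operations. The same holds for columns.*

> **Algorithm 1** JOINT ORDERING AND PARTITIONING
>
> **Input:** $Y$, $\eta$, $D$, $L$, and the choice of Rule A or B.
>
> 1. Draw the pools. Independently draw uniform columns $j_1,\dots,j_q$, where $q=\lceil\eta^{-2}\ln(200|\mathcal N|^{L+1}/\eta)\rceil$.
> 2. For every sequence $\lambda'^{(1)},\dots,\lambda'^{(q)}$ of column labels:
>    - Find row labels $\lambda(i)$ by Lemma 3.3, with costs $\frac1q\sum_l c_{i,j_l}(\lambda,\lambda'^{(l)})$.
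>    - Find column labels by Lemma 3.3, with costs $\frac1m\sum_i c_{i,j}(\lambda(i),\lambda')$.
> 3. Keep the labeling of least cost. Sort rows and columns lexicographically by label.
> 4. Cut the array according to the first row name and the first column name. Split each piece recursively $L$ more times, by the next row name or the next column name. Choose these splits by dynamic programming to minimize the squared error.
>
> **Output:** The two orders, the blocks, and the block means.

For Rule A we take $D=2$ and the least $L$ satisfying (1). For Rule B we take $L=\lceil2/\delta\rceil+2$ and the least $D$ satisfying (1). In both cases $\eta=\varepsilon/17$.

**Theorem 3.4.** *Fix $\varepsilon,\delta\in(0,1)$. For every $Y\in[0,1]^{m\times n}$ and $k\ge2$, Algorithm 1 returns a hierarchical $K$-tiling $\theta$ such that, with probability at least $0.95$,*

*(a) with Rule A, $K=O(k\log^2k)$ and $\|Y-\theta\|^2\le2\,\mathrm{opt}_k(Y)+\varepsilon$;*

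*(b) with Rule B, $K=O(k^{1+\delta})$ and $\|Y-\theta\|^2\le\mathrm{opt}_k(Y)+\varepsilon$.*

*It uses $O(mn\,2^{(\log k)^{C}})$ operations. The exponent $C$ is absolute in (a) and depends on $\delta$ in (b). The implied constants depend only on $\varepsilon$ and $\delta$.*

## 4. Computational limits

We now show why Theorem 3.4(a) has an additive error and a quasi-polynomial running time. Sec. 4.1 gives a general construction of hard arrays, and Secs. 4.2 and 4.3 apply it. Symbols introduced in Sec. 3 are reused with new meanings.

### 4.1. From tests to arrays

**Strategy:** Adjacent rows must differ in some way, and so must adjacent columns. We arrange that incompatible differences create a corner.

A *test system* consists of an index set $U$, a set $X$ of even size, a power of two $T\ge2$, and functions
$$f_{u,v,\tau},\ g_{u,v,\tau}:X\to\{0,1\}\qquad(u,v\in U,\ \tau\in\mathbb F_T).$$
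Suppose that we choose $x_u\ne x'_u$ in $X$ for every $u$, and $y_v\ne y'_v$ in $X$ for every $v$. The test $(u,v,\tau)$ *fails* if
$$f_{u,v,\tau}(x_u)\ne f_{u,v,\tau}(x'_u)\quad\text{and}\quad g_{u,v,\tau}(y_v)\ne g_{u,v,\tau}(y'_v).$$
The system is *$\sigma$-sound* if every choice makes at least a fraction $\sigma$ of the tests fail.

The system is *$\kappa$-orderable* if $X$ has orders $<_u$ and $<'_v$ such that, for every test, the number of constant runs of $f_{u,v,\tau}$ under $<_u$ times that of $g_{u,v,\tau}$ under $<'_v$ is at most $\kappa$.

Given $\sigma\in(0,1]$, let $d$ be least with $T^d\ge(2T/\sigma)^2$. Index rows and columns by $U\times\mathbb F_T^d\times X$, and put
$$Y_{(u,a,x),(v,b,y)}=f_{u,v,a\cdot b}(x)\,g_{u,v,a\cdot b}(y).\tag{3}$$
This is a binary $n\times n$ matrix with $n=G|X|$, where $G=|U|T^d\le4|U|T^3/\sigma^2$.

**Proposition 4.1.** *If the system is $\kappa$-orderable, then $Y$ has an exact hierarchical $G^2\kappa$-tiling. If it is $\sigma$-sound, then $\mathrm{opt}_K(Y)\ge\sigma/64$ for all $K\le\sigma|X|^2/64$.*

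### 4.2. Exact fit

**Strategy:** In a binary counter, high bits change slowly and low bits change quickly. A balanced coloring lets rows and columns count with opposite priorities.

Take a hypergraph from Theorem 2.1, with $q$ a power of two, and put $s=q^2$. Let $U$ be its set of edges, each listed as $u=(u_1,\dots,u_s)$. Let $w$ be the least power of two such that $2^w\ge\max\{|U|,64T^5\}$, where $T=(sw)^2$. Put $X=\{0,1\}^{s\times w}$.

For each $(u,v)$ there is one test for each pair of bit positions $(a,i),(b,j)$. If $u_a=v_b$, its functions are $f(x)=x_{a,i}$ and $g(y)=y_{b,j}$. Otherwise both functions are zero.

**Theorem 4.2.** *For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish binary $n\times n$ matrices that have an exact hierarchical $n^{1+\delta}$-tiling from those with $\mathrm{opt}_{n^{2-\delta}}(Y)\ge n^{-\delta}$.*

A matrix with an exact $k$-tiling has at most $k$ distinct rows, since a row can differ from its predecessor only where a block begins. The same holds for columns, so $k^2$ blocks are easy to attain. Theorem 4.2 shows that the exponent $2$ cannot be lowered in polynomial time unless P = NP.

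### 4.3. Constant error

**Strategy:** Each index holds about $\sqrt N$ variables, as in the birthday repetition of Aaronson et al. (2014). We encode them so that every possible difference between two rows either describes an assignment or is detected by a code.

Take a system from Theorem 2.2. By taking disjoint copies, we may assume that $N$ exceeds any required constant. Put $R=\lceil\sqrt N\rceil$ and $\Gamma=\Delta^2+\Delta$. Divide each side into $R$ groups so that at most $\Gamma$ constraints join any two groups (Sec. A.7 shows how). Each group then meets at most $\Gamma R$ constraints and has at most $\Gamma R$ variables.

Let $\mathbb F$ be a field of characteristic two with $4R\le|\mathbb F|<8R$. Fix a basis, so that its elements are strings of at least $14\Gamma$ bits. Index the groups on each side by a set $H\subset\mathbb F$, and consider an $H\times H$ table of field elements. Give each left variable of group $u$ seven bits of one entry in row $u$. Give each right variable of group $v$ seven bits of one entry in column $v$. Placing at most $\Gamma$ variables from each side in an entry, we can make all these sets of bits disjoint.

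Let $V$ be the $\mathbb F_2$-vector space of pairs $(\xi_0,\xi)$, where $\xi_0\in\mathbb F_2$ and $\xi$ is a polynomial over $\mathbb F$ of degree less than $R$. We regard the values of $\xi$ on $H$ as a row or column of the table. For a variable $z$, let $\ell_{z,1},\dots,\ell_{z,7}:V\to\mathbb F_2$ read its seven bits, and put $\ell_{z,0}=\xi_0+\sum_{c=1}^7\ell_{z,c}$.

For each $(u,v)\in\mathbb F^2$ we list $4|\mathbb F|$ *checks*. Each is a pair $(\ell,\ell')$ of linear functionals on $V$.

- *Consistency checks.* For each of the $2|\mathbb F|$ linear maps $\varphi:\mathbb F_2\times\mathbb F\to\mathbb F_2$, take
$$\ell(\xi_0,\xi)=\varphi(\xi_0,\xi(v)),\qquad\ell'(\xi_0,\xi)=\varphi(\xi_0,\xi(u))+\xi_0.$$
- *Constraint checks.* For each constraint between $z$ in left group $u$ and $z'$ in right group $v$, and each pair $(c,c')$ that it forbids, take $\lfloor2|\mathbb F|/(64\Gamma)\rfloor$ copies of $(\ell_{z,c},\ell_{z',c'})$. Fill the rest of the list with zero pairs.

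Finally, let $w$ be the least power of two with $w\ge(\log_2N)^2$. Let $\mathcal E$ be the list of the $4w^2$ vectors $(\psi(a^i))_{0\le i<w}$, where $a\in\mathbb F_{2w}$ and $\psi:\mathbb F_{2w}\to\mathbb F_2$ is linear. Put $U=\mathbb F$ and $X=V^w$, and write $x[e]=\sum_ie_ix_i\in V$. Each check $(\ell,\ell')$ and each pair $e,e'\in\mathcal E$ give the test
$$f(x)=\ell(x[e]),\qquad g(y)=\ell'(y[e']).$$

**Theorem 4.3.** *There is an absolute $\varepsilon_0>0$ with the following property. Assume ETH, and fix $C>0$ and $\delta\in(0,1)$. Given a binary $n\times n$ matrix $Y$ and $k\le n^2$, no algorithm running in time $2^{O((\log n)^{2-\delta})}$ can distinguish the case that $Y$ has an exact hierarchical $k$-tiling from the case that $\mathrm{opt}_{k(\log n)^C}(Y)\ge\varepsilon_0$. Under the randomized ETH, the same holds for randomized algorithms.*

## 5. Application: relational data analysis

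### 5.1. Estimation from noisy relations

**Strategy:** Tilings with few blocks cannot fit noise, so a good fit to the data is a good estimate of its mean.

**Corollary 5.1.** *Let $Y\in[0,1]^{n\times n}$ have independent entries with mean matrix $M$, where $n\ge2$. With probability at least $0.9$, the output of Theorem 3.4(b) satisfies*
$$\|\theta-M\|^2\le\mathrm{opt}_k(M)+\varepsilon+O\!\left(\frac{\sqrt{(k^{1+\delta}+n)\log n}}{n}\right).$$

This guarantee needs no initialization, and no separation between the values of different blocks.

### 5.2. Posterior sampling

**Strategy:** If the prior gives enough mass to parsimonious partitionings, a posterior sample solves the problem of Theorem 4.2.

Consider a prior on orders and partitionings of an $n\times n$ array. Give each block an independent uniform parameter in $[0,1]$, and draw its entries as Bernoulli variables. Call the prior *parsimonious* if, for some constant $C$ and all $n\ge2$, each pair of orders together with each hierarchical partitioning into $k$ blocks has probability at least $n^{-C(k+n)}$.

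The MP with a fixed budget and uniform row and column coordinates is parsimonious. So is the RTP with $p=1-1/n$, applied to a uniformly permuted array. We do not claim this for the RTP with fixed $p$ used in the experiments of Nakano et al. (2014).

**Corollary 5.2.** *Fix a parsimonious prior. Unless NP = RP, no randomized polynomial-time algorithm samples, for every binary $Y$, within total variation distance $1/2$ of the posterior on orders and partitionings.*

## 6. Discussion

Our algorithms output hierarchical partitionings, and our hard instances hide hierarchical partitionings. In these results, the computational difficulty therefore appears at the step from the regular grid to the hierarchical class. Competing with arbitrary partitionings costs little more.

Several questions remain. We do not know whether error $\mathrm{opt}_k+\varepsilon$ is attainable with $k\,\mathrm{polylog}\,k$ blocks in quasi-polynomial time. Theorem 4.3 does not exclude a polynomial-time algorithm with the guarantee of Theorem 3.4(b). The exponents in Algorithm 1 are far too large for practical use. Finally, the lower bounds concern worst-case matrices, and data drawn from the RTP itself may be easier.

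## References

Aaronson, S., Impagliazzo, R., and Moshkovitz, D. AM with multiple Merlins. In *Conference on Computational Complexity*, 2014.

Anagnostopoulos, A., Dasgupta, A., and Kumar, R. A constant-factor approximation algorithm for co-clustering. *Theory of Computing*, 8, 2012.

Arora, S., Karger, D., and Karpinski, M. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58, 1999.

Berman, P., DasGupta, B., and Muthukrishnan, S. Exact size of binary space partitionings and improved rectangle tiling algorithms. *SIAM Journal on Discrete Mathematics*, 15, 2002.

Chatterjee, S. and Goswami, S. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Annals of Statistics*, 49, 2021.

Chekuri, C. and Pál, M. A recursive greedy algorithm for walks in directed graphs. In *Symposium on Foundations of Computer Science*, 2005.

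Dinur, I. The PCP theorem by gap amplification. *Journal of the ACM*, 54, 2007.

Donoho, D. L. CART and best-ortho-basis: A connection. *Annals of Statistics*, 25, 1997.

Gao, C., Lu, Y., Ma, Z., and Zhou, H. H. Optimal estimation and completion of matrices with biclustering structures. *Journal of Machine Learning Research*, 17, 2016.

Gionis, A., Mannila, H., and Seppänen, J. K. Geometric and combinatorial tiles in 0–1 data. In *Principles and Practice of Knowledge Discovery in Databases*, 2004.

Givoni, I., Cheung, V., and Frey, B. J. Matrix tile analysis. In *Uncertainty in Artificial Intelligence*, 2006.

Guruswami, V. and Lee, E. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 38, 2018.

Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

Johnson, D., Krishnan, S., Chhugani, J., Kumar, S., and Venkatasubramanian, S. Compressing large Boolean matrices using reordering techniques. In *Very Large Data Bases*, 2004.

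Kearns, M., Mansour, Y., and Ng, A. Y. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

Kemp, C., Tenenbaum, J. B., Griffiths, T. L., Yamada, T., and Ueda, N. Learning systems of concepts with an infinite relational model. In *National Conference on Artificial Intelligence*, 2006.

Lagarias, J. C., Spencer, J. H., and Vinson, J. P. Counting dyadic equipartitions of the unit square. *Discrete Mathematics*, 257, 2002.

Muthukrishnan, S., Poosala, V., and Suel, T. On rectangular partitionings in two dimensions: Algorithms, complexity, and applications. In *International Conference on Database Theory*, 1999.

Nakano, M., Ishiguro, K., Kimura, A., Yamada, T., and Ueda, N. Rectangular tiling process. In *International Conference on Machine Learning*, 2014.

Pitt, L. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

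Roy, D. M. and Teh, Y. W. The Mondrian process. In *Advances in Neural Information Processing Systems*, 2009.

## Supplementary material

### A.1. Proof of Lemma 3.1

We use the following fact, which is familiar for dyadic tilings (Lagarias et al., 2002).

**Splitting fact.** *If pairwise disjoint cells are properly contained in $(u,v)$, then either all have row words longer than $u$, or all have column words longer than $v$.*

Otherwise there would be two distinct members $(u,v')$ and $(u',v)$, and both contain $(u',v')$.

Applying the fact recursively has two consequences. First, every partition of the square into tiles arises from successive row and column splits. Second, for any disjoint family of cells of depth at most $L$, the square has a partition into tiles in which each member is a union of tiles. To obtain it, split without cutting any member until the current cell is a member or contains none, and then split arbitrarily.

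Scale an optimal $k$-tiling to $[0,1)^2$. Discard the blocks of area less than $\eta/k$, which lose total area at most $\eta$. For a remaining block with sides $h,h'$, choose $r,s$ with
$$\eta h/D<D^{-r}\le\eta h,\qquad\eta h'/D<D^{-s}\le\eta h'.$$
Keep the cells with word lengths $(r,s)$ that lie inside this block. They miss at most a fraction $4\eta$ of it. Each has area greater than $\eta^3/(kD^2)$, so its depth is at most $L$ by (1).

The kept cells are disjoint and miss area at most $5\eta$. Extend them to a partition into tiles. Let $F$ have the value of the original block on each kept cell, and zero elsewhere.

Place the $i$-th row of the optimal order at $(i-1+\omega)/m$, and the $j$-th column at $(j-1+\omega')/n$. Their addresses are the first $L$ digits of these points. For independent uniform $\omega,\omega'\in[0,1)$, the expected fraction of entries outside kept cells is at most $5\eta$. Fix $\omega,\omega'$ for which this bound holds. Each such entry increases the squared error by at most one, which gives the error bound.

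A nonempty row node holds at least $\max\{1,\lfloor mD^{-L}\rfloor\}\ge mD^{-L}/2$ rows. The same argument applies to columns. ∎

### A.2. Proof of Proposition 3.2

**Sampling.** Extend the row pool to an infinite independent sequence. Visit the nonempty nodes in turn. For each node $u$, continue scanning until $t$ of its rows have appeared, and call them $S_u$. They are independent and uniform in $u$.

There are at most $2D^L$ nodes, so the expected number of draws is at most $4tD^{2L}=P/100$. Hence the finite pool suffices with probability at least $0.99$. The same holds for columns.

For a fixed $[0,1]$-valued function on a cell, McDiarmid's inequality shows that its mean on $S_u\times S'_v$ is within $\gamma$ of its true mean, except with probability $2e^{-\gamma^2t}$. Apply this to $Y$ on every nonempty cell. On cells of depth less than $L$, also apply it to the two functions averaged in $\alpha,\beta$ (Rule A) or in (2) (Rule B). The total failure probability is at most $24D^{2L}e^{-\gamma^2t}\le0.01$.

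Assume that none of these failures occurs. Label each row and column by the names of the prefixes of its address. This uses one name tree on each side, with arbitrary names at empty nodes.

The cost of this labeling is the expected error of the tiling obtained by splitting cells according to the rule. Let $\theta$ be this tiling with the true means $\mu$ on its tiles. Using $\hat\mu$ instead adds at most $\gamma^2$ to the error.

**Rule A.** For a nonempty cell $C=(u,v)$ with word lengths $r,s$ and $r+s\le L$, let $Z$ be $E_{L-s,L-r}Y$ restricted to $C$. We claim that, if the rule is started at $C$, then for every $F$ tiled on $C$,
$$\mathbb E\|Z-\theta\|_C^2\le2\|Z-F\|_C^2+5\gamma(L-r-s).\tag{4}$$
On a tile, $Z=\theta$. Otherwise we use induction. Put $\Pi=E_{L-s,L-r-1}$ and $\Pi'=E_{L-s-1,L-r}$, acting on $C$.

We first show that $\Pi F$ is tiled on each half of a row split. A tile of $F$ whose row word is longer than $u$ lies in one half, and $\Pi$ leaves $F$ unchanged on it. Every other tile has the form $(u,v'b)$ with $b\in\{0,1\}$.

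The sibling $(u,v'(1-b))$ is then also a tile of $F$. Indeed, a different tile meeting the sibling would have a column word that is a prefix of $v'$, and so would meet $(u,v'b)$. It follows that $\Pi F$ is constant on $(u,v')$. We replace the two siblings by the tiles $(u0,v')$ and $(u1,v')$, which proves the assertion. Symmetrically, $\Pi'F$ is tiled on each half of a column split.

After a row split we have $\Pi\theta=\theta$, and therefore
$$\|Z-\theta\|_C^2=\alpha+\|\Pi Z-\theta\|_C^2.$$
By induction on the halves, the last term has expectation at most $2\|\Pi(Z-F)\|_C^2+5\gamma(L-r-s-1)$. A column split gives the same bound with $\beta$ and $\Pi'$.

By the splitting fact, $\Pi F=F$ or $\Pi'F=F$. Assume the former, as the cases are symmetric. Then
$$\|\Pi(Z-F)\|_C^2=\|Z-F\|_C^2-\alpha,\qquad\|\Pi'(Z-F)\|_C^2\le\|Z-F\|_C^2.$$
If $p$ is the probability of a row split, we obtain
$$\mathbb E\|Z-\theta\|_C^2\le2\|Z-F\|_C^2+(1-p)\beta-p\alpha+5\gamma(L-r-s-1).$$
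Each of $\hat\alpha,\hat\beta$ has error at most $5\gamma$. Of this, $\gamma$ comes from the outer average and $4\gamma$ from replacing $\mu$ by $\hat\mu$ in a squared difference. Since $(1-p)\hat\beta=p\hat\alpha$, we have $(1-p)\beta-p\alpha\le5\gamma$. This proves (4).

Apply (4) to the whole square and the matrix $F$ of Lemma 3.1. Both $\theta$ and $F$ are fixed by $E_{L,L}$, so adding $\|Y-E_{L,L}Y\|^2$ gives
$$\mathbb E\|Y-\theta\|^2\le2\|Y-F\|^2+5\gamma L.$$

**Rule B.** Every partition into tiles arises from successive splits. Hence $\|Y\|^2-W(\emptyset,\emptyset)$ is the least error of a tiled matrix, and is at most $\|Y-F\|^2$.

Induction gives $|\hat W-W|\le(2+L-r-s)\gamma\le3L\gamma$, with the same bound for each of the two terms in (2). The chosen term is therefore within $6L\gamma$ of the maximum. Along the walk of a uniform entry, the expectation of $W$ falls by at most $6L\gamma$ per step, and its final value is $\|\theta\|^2$. Thus
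$$\|Y-\theta\|^2=\|Y\|^2-\|\theta\|^2\le\|Y-F\|^2+6L^2\gamma.$$

For either rule, the cost is at most $\rho\|Y-F\|^2+7L^2\gamma\le\rho\,\mathrm{opt}_k(Y)+11\eta$. ∎

### A.3. Proof of Lemma 3.3

For a set $S$ of labels, put
$$\phi(S)=\operatorname*{avg}_i\max_{\lambda\in S}(1-c_i(\lambda)),\qquad\phi(\emptyset)=0.$$
This function is monotone and submodular. Write $\phi_S(A)=\phi(S\cup A)-\phi(S)$.

For a prefix $\pi$ that lacks $h$ names, we define the label set $\mathrm{Greedy}(\pi,S)$ of a subtree of height $h$ below $\pi$. If $h=0$, it is $\{\pi\}$. Otherwise, for $l=1,\dots,D$, put $S_l=S\cup A_1\cup\dots\cup A_{l-1}$, and let $A_l$ maximize $\phi_{S_l}$ among the sets $\mathrm{Greedy}(\pi\nu,S_l)$ with $\nu\in\mathcal N$. Return $A=\bigcup_lA_l$.

We claim that $(h+1)\phi_S(A)\ge\phi_S(O)$ for the label set $O$ of every such subtree. This is clear for $h=0$. Otherwise write $O=\bigcup_lO_l$ according to the $D$ branches. Induction and submodularity give
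$$h\,\phi_S(A)=h\sum_l\phi_{S_l}(A_l)\ge\sum_l\phi_{S_l}(O_l)\ge\phi_{S\cup A}(O)\ge\phi_S(O)-\phi_S(A),$$
which proves the claim.

Trying every root name therefore finds a name tree with gain at least $(\phi(O)-\phi(S))/(L+1)$ for every name tree $O$. Start from $S=\emptyset$ and add such a tree $B$ times. The remaining gap is at most $(1-1/(L+1))^B\le\eta$. Give each row its cheapest label in $S$. The recursion has depth $L$ and branching $D|\mathcal N|$, which gives the time bound. ∎

### A.4. Proof of Theorem 3.4

**Error.** Fix pools for which Proposition 3.2 holds, and let $c^*$ be the cost of the labeling it provides. Consider the guess in Step 2 that agrees with this labeling.

Fix a row. By Hoeffding's inequality and a union bound, except with probability $\eta/100$, the sampled cost of every label is within $\eta$ of its average over all the correctly labeled columns. By Markov's inequality, with probability at least $0.99$, this holds for all but a fraction $\eta$ of the rows. The sampled cost of every row labeling is then accurate to within $2\eta$.

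The first use of Lemma 3.3 gives row labels of cost at most $c^*+5\eta$ against the correct column labels. The second use gives cost at most $c^*+6\eta\le\rho\,\mathrm{opt}_k(Y)+17\eta$. The total failure probability is at most $0.04$.

After sorting, each label prefix occupies an interval, so Step 4 produces a hierarchical tiling. If its splits and values were chosen by the rule, its expected error would equal the cost of the labeling. Optimal splits and block means do at least as well.

**Number of blocks.** Fix one of the $B$ row trees and one of the $B$ column trees. Each split moves to one of $D$ children in one of these trees, and there are $L$ splits. Entries labeled from this pair of trees therefore reach at most $D^L$ blocks. Hence $K\le B^2D^L$.

In (a), $B=O(\log k)$ and $2^L=O(k)$. In (b), $B=O(1)$ and $D^L=O(k^{L/(L-2)})=O(k^{1+\delta})$.

**Time.** The quantities $L$, $t$ and $\log P$ are polylogarithmic in $k$. A name has $O(t^2L)$ pool elements in (a). It has $O(t^{L+1})$ in (b), where $L$ is constant. Thus $\log|\mathcal N|$, $\log|\mathcal N'|$ and $q$ are polylogarithmic in $k$.

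There are $|\mathcal N'|^{(L+1)q}$ guesses, and each takes $mn\,2^{\mathrm{polylog}\,k}$ operations. Step 3 can use bucket sorting. In Step 4, each entry belongs to $O(L^2)$ pairs of prefixes. The stated bound follows. ∎

### A.5. Proof of Proposition 4.1

Call the rows sharing $(u,a)$ a *band*, and likewise the columns sharing $(v,b)$. There are $G$ bands on each side.

Suppose that the system is $\kappa$-orderable. Keep each band contiguous and order it by $<_u$ or $<'_v$. Cut along the bands. Within each pair of bands, cut along the runs of the two functions in (3). This gives an exact hierarchical tiling with at most $G^2\kappa$ blocks.

Suppose that the system is $\sigma$-sound, and let $\theta$ be any $K$-tiling. List the members of each band in the order used by $\theta$. Pair the first with the second, the third with the fourth, and so on. Row pairs and column pairs divide the matrix into $n^2/4$ submatrices of size $2\times2$, which we call *quads*.

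By (3), the alternating sum of $Y$ on a quad is $(f(x)-f(x'))(g(y)-g(y'))$. Call the quad *odd* if this is $\pm1$.

Let $A_{u,v,\tau}(a)$ be the fraction of pairs in row band $(u,a)$ that $f_{u,v,\tau}$ separates. Define $A'_{u,v,\tau}(b)$ similarly for columns. The fraction of odd quads is
$$\mathbb E_{u,v}\sum_\tau\mathbb E_{a,b}\big[\mathbf 1\{a\cdot b=\tau\}\,A_{u,v,\tau}(a)\,A'_{u,v,\tau}(b)\big].$$
Expand the indicator as $T^{-1}\sum_\chi\chi(a\cdot b-\tau)$ over the additive characters of $\mathbb F_T$. For nontrivial $\chi$, the matrix $(\chi(a\cdot b))_{a,b}$ has orthogonal rows, so $|\mathbb E_{a,b}\,\chi(a\cdot b)A(a)A'(b)|\le T^{-d/2}$. The fraction of odd quads is therefore at least
$$\mathbb E_{u,v,\tau}\big[\mathbb E_aA_{u,v,\tau}(a)\cdot\mathbb E_bA'_{u,v,\tau}(b)\big]-T^{1-d/2}.$$
The first term is the expected fraction of failing tests when each row index and each column index independently picks a random band and a random pair in it. It is at least $\sigma$. The second term is at most $\sigma/2$. So there are at least $\sigma n^2/8$ odd quads.

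The alternating sum of $\theta$ on a quad is zero unless some block contains exactly one of its entries. That block must separate both the row pair and the column pair. An interval separates at most two pairs in each band, so at most $4KG^2$ quads are exceptional.

On every other odd quad, $Y-\theta$ has alternating sum $\pm1$, and its squared entries sum to at least $1/4$. Hence
$$\|Y-\theta\|^2\ge\frac1{4n^2}\Big(\frac{\sigma n^2}8-4KG^2\Big)=\frac\sigma{32}-\frac K{|X|^2}.\qquad∎$$

### A.6. Proof of Theorem 4.2

Use the system of Sec. 4.2 with $\sigma=1/(|U|^2T)$. The choice of $w$ gives
$$G\le4|U|^5T^5\le2^{6w},\qquad\sigma/64\ge2^{-3w},\qquad2^{sw}\le n\le2^{(s+6)w}.$$
For fixed $q$ we have $2^w=O(|U|^2)$, so the reduction takes polynomial time.

**Yes case.** Color each bit position $(a,i)$ of an edge $u$ with the color of $u_a$, from $\{1,\dots,q\}$. Let $<_u$ be lexicographic with smaller colors more significant. Let $<'_v$ be lexicographic with larger colors more significant.

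The bit of significance rank $j$ has $2^j$ runs. A bit of color $c$ has rank at most $w(s-(q-c)(q-1))$ in a row order, and at most $w(s-(c-1)(q-1))$ in a column order. The two bits of a nonzero test have the same color, so their ranks sum to at most
$$w\big(2s-(q-1)^2\big)\le w(s+2q).$$
By Proposition 4.1, there is an exact hierarchical tiling with at most $2^{w(s+2q+12)}\le n^{1+(2q+12)/s}$ blocks.

**No case.** Given $x_u\ne x'_u$, choose a bit at which they differ and mark its vertex red. Given $y_v\ne y'_v$, likewise mark a vertex blue. Every edge now contains a red vertex and a blue vertex.

If no vertex had both marks, then red versus not red would be a proper 2-coloring. So some vertex has both marks, and the test on the two corresponding bits fails. The system is therefore $\sigma$-sound.

Proposition 4.1 gives $\mathrm{opt}_K(Y)\ge2^{-3w}\ge n^{-3/s}$ for $K=2^{w(2s-3)}\ge n^{2-15/s}$. Taking $q$ large in terms of $\delta$ completes the proof. ∎

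### A.7. Proof of Theorem 4.3

**Groups.** Divide the left variables into $R$ groups of size at most $R$. Each group meets at most $\Delta R$ constraints, so fewer than $R/\Delta$ right groups can share more than $\Delta^2$ constraints with it.

Insert the right variables one at a time. Each has at most $\Delta$ neighboring left groups. Some right group therefore currently shares at most $\Delta^2$ constraints with each of them, and we put the variable there. No pair of groups ever shares more than $\Gamma$ constraints.

**Satisfiable case.** Write a satisfying assignment in the table. Represent a value $c\ge1$ by setting only the $c$-th of the seven bits, and the value $0$ by setting none. Interpolate the table by a polynomial $\Phi$ of degree less than $R$ in each argument. Put
$$\zeta_u=(1,\Phi(u,\cdot)),\qquad\zeta'_v=(1,\Phi(\cdot,v)).$$
Every check at $(u,v)$ has $\ell(\zeta_u)=0$ or $\ell'(\zeta'_v)=0$. For a consistency check, the two values sum to one. For a constraint check, both being one would exhibit a forbidden pair.

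Order $X$ for row index $u$ so that the cosets of the subspace $\{0,\zeta_u\}^w$ are intervals. Do the same for columns with $\zeta'_v$. In every test, one of the two functions is constant on these cosets, which have size $2^w$. The system is therefore $|X|^22^{-w}$-orderable, and $Y$ has an exact hierarchical $k$-tiling with $k=n^22^{-w}$.

**Unsatisfiable case.** Choose any nonzero $\zeta_u,\zeta'_v\in V$ for all $u,v$. We first show that a constant fraction of the checks *fail*, meaning that $\ell(\zeta_u)=\ell'(\zeta'_v)=1$.

Call an index *degenerate* if its vector has first coordinate zero. Let $h$ be the larger of the fractions of degenerate row indices and degenerate column indices.

At $(u,v)$, let $A,A'\in\mathbb F_2\times\mathbb F$ be the two arguments of $\varphi$ in the consistency checks. We have $A=0$ only if $u$ is degenerate and $v$ is a root of its nonzero polynomial. This occurs for at most a fraction $h/4$ of the pairs, and the same holds for $A'=0$. So at least a fraction $h/2$ of the pairs have a degenerate index and $A,A'\ne0$.

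Consider such a pair. If $A\ne A'$, they are linearly independent over $\mathbb F_2$, and a quarter of the consistency checks fail. If $A=A'$, their first coordinate is zero, and half fail. Overall, at least a fraction $h/16$ of all checks fail.

It remains to treat $h\le\eta_0/(128\Gamma)$. In a nondegenerate group, the values $\ell_{z,0},\dots,\ell_{z,7}$ sum to one. Assign each variable $z$ there a value $c$ with $\ell_{z,c}=1$, and assign the other variables arbitrarily.

At most $2h|\mathbb F|\Gamma R\le64h\Gamma N\le\eta_0N/2$ constraints meet degenerate groups. So at least $\eta_0N/2$ violated constraints join nondegenerate groups. They occupy at least $\eta_0N/(2\Gamma)$ of the $|\mathbb F|^2\le256N$ pairs. At each such pair, at least a fraction $1/(256\Gamma)$ of the checks fail. In both cases, the failing fraction is at least an absolute constant $\sigma_1>0$.

We now pass from checks to tests. If $x\in V^w$ is nonzero, then $x[e]\ne0$ for at least a quarter of the $e\in\mathcal E$. To see this, take a coordinate of $V$ in which $x$ gives a nonzero vector $b\in\mathbb F_2^w$. The polynomial $\sum_ib_ia^i$ is nonzero for more than half of the $a\in\mathbb F_{2w}$, and half of the maps $\psi$ send a nonzero value to one.

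Given $x_u\ne x'_u$ and $y_v\ne y'_v$, choose such vectors $e_u,e'_v$ independently and uniformly for each difference. Apply the bound for checks to
$$\zeta_u=(x_u-x'_u)[e_u],\qquad\zeta'_v=(y_v-y'_v)[e'_v].$$
The admissible pairs $(e_u,e'_v)$ form at least $1/16$ of all pairs. Averaging shows that the system is $\sigma$-sound with $\sigma=\sigma_1/16$.

**Parameters.** Put $\varepsilon_0=\sigma/64$. Since $T=64|\mathbb F|w^4$, we have $G=N^{O(1)}$ and $\log n=O(\sqrt N\log^3N)$. In the unsatisfiable case, Proposition 4.1 gives error at least $\varepsilon_0$ whenever
$$K\le\frac{\sigma2^w}{64G^2}\,k.$$
The factor multiplying $k$ is at least $N^{\log_2N-O(1)}$, which exceeds $(\log n)^C$ for large $N$.

The matrix can be built in time $n^{O(1)}$. An algorithm as in the theorem would therefore decide 3SAT in time $2^{N^{1-\delta/2}\mathrm{polylog}\,N}=2^{o(M)}$. The reduction is deterministic, so the argument applies to both forms of ETH. ∎

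### A.8. Proofs for Sec. 5

**Corollary 5.1.** Let $\theta^\circ$ be an optimal $k$-tiling for $M$. Theorem 3.4(b) gives $\|Y-\theta\|^2\le\|Y-\theta^\circ\|^2+\varepsilon$, and hence
$$\|\theta-M\|^2\le\mathrm{opt}_k(M)+\varepsilon+2\langle Y-M,\theta-\theta^\circ\rangle.$$
Let $K\ge k$ be the bound on the number of blocks. The maximum of $|\langle Y-M,\cdot\rangle|$ over $K$-tilings is attained at a binary tiling, and there are at most $(n!)^2(n^4+1)^K$ such matrices. For each, Hoeffding's inequality bounds the probability of exceeding $z$ by $2e^{-2n^2z^2}$. A union bound with $z=O(\sqrt{(K+n)\log n}/n)$ has failure probability at most $0.05$. ∎

**Corollary 5.2.** A block with $a$ ones and $b$ zeros has marginal likelihood
$$\frac1{(a+b+1)\binom{a+b}a}\le2^{-1-\min(a,b)}.$$
A partitioning with $K$ blocks and $e$ minority entries in total therefore has likelihood at most $2^{-K-e}$. An exact partitioning has likelihood at least $(n^2+1)^{-K}$.

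Apply Theorem 4.2 with $\delta=1/4$. In the Yes case, the evidence is at least $2^{-O(n^{5/4}\log n)}$, so the posterior probability of $K+e\le n^{3/2}$ tends to one. In the No case, no partitioning satisfies this inequality. Testing it on approximate posterior samples would place an NP-hard problem in RP. ∎

**The two priors.** For the MP with budget $\lambda$, require each row and column coordinate to lie in a prescribed interval of length $1/(2n)$, with gaps of the same length between these intervals. This has probability $(2n)^{-2n}$. Require the $k-1$ cuts to fall in the appropriate gaps, in successive time windows of length $\lambda/k$, with no other cuts. The total cutting rate never exceeds $2k$, so this has probability at least $e^{-2\lambda k}(\lambda/(2nk))^{k-1}$.

For the RTP with $p=1-1/n$, the second parameter $q=p/(p^2-p+1)$ of its local growth algorithm satisfies $q\ge p$ and $1-q\ge(1-p)^2$. Whatever the directions of growth, each step of a given partitioning has probability at least $p$, except for at most $4k$ steps at block corners. These have probability at least $(1-p)^3$. Including the two orders, the probability is at least $(n!)^{-2}p^{n^2}n^{-12k}$.

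Both bounds are $n^{-O(k+n)}$, as required. ∎
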